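# PAC-Bayes Bounds for Meta-learning with a Hyper-Prior Pretrained on the Same Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learners often start from a model pretrained on the pooled data of their training tasks. Can this model serve as the hyper-prior of a PAC-Bayes bound that is evaluated on further data from the same tasks? In general it cannot, because it may have memorized the tasks. We determine the price of this reuse. We prove a PAC-Bayes bound that holds for every pretraining algorithm and every task environment. Its correction is governed by an effective dimension of the environment and does not depend on model size. The correction is optimal up to one logarithmic factor in every environment generated by a finite group of transformations, and a polynomial converse holds in every finite environment. Discarding task identities turns out to be decisive. With a shared input distribution, $K$ labels and $r$ pretraining examples per task, the worst-case number of tasks needed is about $Kr$ if the examples are pooled, and about $K^r$ if they stay grouped by task.

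## I. Introduction

Meta-learning uses a collection of observed tasks to prepare a learner for tasks it has not seen. A common first step is to merge examples from all observed tasks and train one model on them. Further examples from those tasks are then used for meta-training and evaluation. When does the resulting error estimate say anything about a new task?

PAC-Bayes theory [1] is a standard framework for such questions. Pentina and Lampert [2] and Amit and Meir [3] extend it to meta-learning by placing a *hyper-prior* on the priors of a base learner. Rothfuss et al. [4] derive an optimal hyper-posterior. Fast rates are obtained in [5], and unequal sample sizes are treated in [6]. In these bounds the divergence from a fixed hyper-prior is divided by the number of tasks, so it can easily dominate.

For a single task, the remedy is to learn the prior from part of the sample [7]–[9]. Dziugaite and Roy [10] instead allow differentially private priors, using the max-information argument of [11].

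Liu, Lu, Yan and Zhang [12] bring sample splitting to meta-learning. They run empirical risk minimization (ERM) on a part of *every* task's sample and evaluate their bound on the remainder. Their theorem keeps the hyper-prior predefined, and the ERM solution only initializes the hyper-posterior. To remove the cost of what was pretrained, the hyper-prior itself has to move to that solution.

Without a correction, this step is invalid. Let each task be concentrated on one labelled point $(x,y)$, with $x$ uniform on $[0,1]$ and $y$ a fair bit. A lookup table minimizes the pooled empirical risk. If the base learner returns it unchanged, all divergences and held-out errors vanish, yet the error on a new task is $1/2$. The same effect is studied as the participation gap in federated learning [13], as user inference [14], and as identity leakage [15]. Holding out whole tasks avoids it, but then pretraining never uses those tasks.

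Several earlier results bound related forms of leakage. Blanc [16] bounds the information revealed by queries with few outputs evaluated on random subsamples. This gives an expected gap of order $\sqrt{Kr/n}$ for $n$ tasks with shared inputs, provided each pooled example chooses its task independently. Privacy amplification by shuffling [17] applies when likelihood ratios between tasks are bounded. Bai and Hsing [18], and later [19], compute the second moment of the likelihood ratio of a shuffled sample. Han and Niles-Weed [20] compare shuffled and independent samples. For suitably overlapping families, they bound the mutual information by covering numbers, following [21]. On the attack side, linear tracing statistics are analyzed in [22], [23]. To our knowledge, no earlier work characterizes the environments in which tasks can be reused.

Let $\Gamma_n$ be the largest possible expected gap between new and observed tasks after pooled pretraining. Our contributions are the following.

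- A *$\chi^2$ bound* with explicit constants allows an arbitrary pooled hyper-prior. It is computable whenever the tasks share their input distribution (Theorem 1).
- A *dimension bound* holds in every environment (Theorem 2). It gives $\Gamma_n\le C\Phi_n\log(enr)$, where $\Phi_n$ measures how close the tasks are to a low-dimensional linear family.
- The quantity $\Phi_n$ is also necessary. In every environment generated by a finite group, $\Phi_n\le C(\Gamma_n+n^{-1/2})$ (Theorem 3). A polynomial converse holds for every finite environment, and against every universally valid correction computed from the observed tasks (Theorem 4).
- The critical number of tasks is found, up to logarithms, for shared inputs and for permuted labels. It can be exponentially smaller with pooling than without it.

Section II fixes the setting. Sections III and IV prove the upper and lower bounds. Section V gives training objectives, Section VI works out examples, and Section VII concludes.

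## II. Preliminaries: PAC-Bayes theorem and pooled pretraining

All spaces are standard Borel and all maps are measurable. Logarithms are natural. The letters $c,C$ denote positive universal constants. We write $D\psi=\int\psi\,dD$.

### A. PAC-Bayes bound for independent data

Let $\mathrm{kl}$ be the binary relative entropy, and let $\mathrm{kl}^{-1}(a,b)=\max\{p\in[a,1]:\mathrm{kl}(a\|p)\le b\}$. This function is nondecreasing in both arguments. Pinsker's inequality and joint convexity give, for $\alpha\in[0,1]$,

$$\mathrm{kl}^{-1}(a,b)\le a+\sqrt{b/2},\qquad \alpha\,\mathrm{kl}^{-1}(a,b)\le \mathrm{kl}^{-1}(\alpha a,\alpha b).\tag{1}$$

**Lemma 1** (PAC-Bayes relative entropy bound [24], [25]). *Consider $k$ independent observations, losses in $[0,1]$, and a fixed prior $\pi$. Let $\hat L(\rho)$ be the average loss of a distribution $\rho$, and $L(\rho)$ its population counterpart. With probability at least $1-\delta$, for all $\rho$,*

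$$L(\rho)\le \mathrm{kl}^{-1}\Big(\hat L(\rho),\ \frac{\mathrm{KL}(\rho\|\pi)+\log(2\sqrt k/\delta)}{k}\Big).\tag{2}$$

Identical distributions are not needed, by Hoeffding's comparison theorem [26]. We also use three standard facts about independent variables.

- **(F1)** If $X_i\in[0,b]$, then $\sum X_i\le 2\sum \mathbb EX_i+b\Lambda$ with probability at least $1-e^{-\Lambda}$ (Chernoff).
- **(F2)** If $X_i\ge0$, then $\Pr(\sum X_i\le\sum\mathbb EX_i-s)\le\exp(-s^2/(2\sum\mathbb EX_i^2))$ [27].
- **(F3)** If $X_i$ are centered Hilbert space vectors with $\|X_i\|\le b$ and $\sum\mathbb E\|X_i\|^2\le\sigma^2$, then $\|\sum X_i\|\le\sigma\sqrt{2\Lambda}+b\Lambda$ with probability at least $1-2e^{-\Lambda}$ [28].

### B. PAC-Bayes bound for the observed tasks

Tasks $D_1,\dots,D_n$ are distributions on $\mathcal Z$, drawn independently from an environment $\tau$. Given the tasks, we draw independent samples $R_i\sim D_i^r$ and $S_i\sim D_i^m$. The *pool* $\Pi$ is the multiset union of the $R_i$. It contains $N=nr$ points and no task identities.

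A *pooled hyper-prior* $\mathcal P_\Pi$ is any distribution over priors computed from $\Pi$. Independent randomness is allowed, by conditioning on it. The ERM objective of [12], with equal $|R_i|$, depends only on $\Pi$.

Fix a base learner $Q(S,P)$ and a loss in $[0,1]$. For a hyper-posterior $\mathcal Q$, define

$$\begin{aligned}
er(\mathcal Q,\tau)&=\mathbb E_{P\sim\mathcal Q}\,\mathbb E_{D\sim\tau}\,\mathbb E_{S\sim D^m}\,er(Q(S,P),D),\\
\widetilde{er}(\mathcal Q)&=\tfrac1n\textstyle\sum_i\mathbb E_{P\sim\mathcal Q}\,er(Q(S_i,P),D_i),\\
\widehat{er}(\mathcal Q)&=\tfrac1n\textstyle\sum_i\mathbb E_{P\sim\mathcal Q}\,\widehat{er}(Q(S_i,P),S_i).
\end{aligned}\tag{3}$$

Here $er(Q,D)$ and $\widehat{er}(Q,S)$ are the expected and empirical losses of $h\sim Q$. The usual task-level step is unaffected by pretraining.

**Lemma 2** (Task-level bound, cf. [5], [6]). *With probability at least $1-\delta/2$, every $\mathcal Q$ satisfies $\widetilde{er}(\mathcal Q)\le U(\mathcal Q)$, where*

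$$U(\mathcal Q)=\mathrm{kl}^{-1}\Big(\widehat{er}(\mathcal Q),\frac{\mathrm{KL}(\mathcal Q\|\mathcal P_\Pi)+\sum_i\mathbb E_{P\sim\mathcal Q}\mathrm{KL}(Q(S_i,P)\|P)+\log\frac{4\sqrt{nm}}\delta}{nm}\Big).\tag{4}$$

*Proof.* Condition on the tasks and on $\Pi$. Apply Lemma 1 to the $nm$ points of the $S_i$, with hypotheses $(P,h_1,\dots,h_n)$. The prior draws $P\sim\mathcal P_\Pi$ and then independent $h_i\sim P$. The chain rule gives the divergence in (4). ∎

### C. Optimism of a pooled hyper-prior

Let $D_0\sim\tau$ be a new task. For fixed $r$, the *optimism* is

$$\Gamma_n=\sup_{0\le F\le1}\mathbb E\big[F(\Pi,D_0)-F(\Pi,D_1)\big].\tag{5}$$

This is the total variation distance between the laws of $(\Pi,D_0)$ and $(\Pi,D_1)$. Any bound that covers all learners and all $m$ has to pay for it.

**Lemma 3** (The optimism is attained). *There are learning problems, indexed by $m$, with $\mathcal Q=\mathcal P_\Pi$ and $\mathrm{KL}(Q(S,P)\|P)=\log2$, such that $\mathbb E[er(\mathcal Q,\tau)-\widehat{er}(\mathcal Q)]\to\Gamma_n$ as $m\to\infty$.*

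*Proof.* An indicator attains (5), and a task is almost surely determined by an infinite sample from it. This indicator can therefore be approximated, under both laws, by indicators $F_m(\Pi,S)$ with $|S|=m$. Let a hypothesis consist of a pool and a bit, and let its loss be the bit. Let $\mathcal P_\Pi$ be the point mass at the uniform prior on $\{\Pi\}\times\{0,1\}$. The base learner reads $\Pi$ from the prior and returns $(\Pi,F_m(\Pi,S))$. ∎

Section VI gives an example with an ordinary ERM base learner.

## III. PAC-Bayes bounds with pretrained hyper-prior

We compare the true experiment with one in which the pool is independent of the tasks, or of most of them. As in [10], [11], an event of probability $\eta$ in the second experiment has probability at most $e^J\eta$ in the first, once restricted to the set where the likelihood ratio is at most $e^J$.

### A. Change of measure for a pooled sample

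Let $A$ be a positive semidefinite operator with norm at most one and trace $t\ge1$. Then $\operatorname{tr}A^k\le t$ for all $k\ge1$. Summing over permutations $\pi$ of $M$ objects, with the product taken over their cycles $o$, gives

$$\frac1{M!}\sum_\pi\prod_{o}\operatorname{tr}A^{|o|}\le\frac{t(t+1)\cdots(t+M-1)}{M!}=\prod_{k=1}^M\Big(1+\frac{t-1}k\Big)\le(eM)^{t-1}.\tag{6}$$

The permanent estimate in the next proof follows Han and Niles-Weed [20].

**Lemma 4** (Pooled versus independent sampling). *Let $z_1,\dots,z_M$ be independent, with densities $p_1,\dots,p_M$ with respect to $\nu$. Let $q>0$ be integrable, and put*

$$s=\sum_ap_a,\qquad t=\sum_a\int \frac{p_a^2}{s}\,d\nu,\qquad \Delta=\int\frac{(s-q)^2}{q}\,d\nu .$$

*Let $\rho$ be the likelihood ratio of these points, listed in random order, against $M$ independent draws from $\bar q=q/\int q\,d\nu$. Then $\mathbb E\sqrt\rho\le\exp\{(t\log(eM)+\Delta)/2\}$.*

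*Proof.* Put $\bar p=s/M$. Write $\rho=LW$, where $L$ is the likelihood ratio against $\bar p^{\otimes M}$ and $W=\prod_a\bar p(z_a)/\bar q(z_a)$.

The matrix $A_{ab}=\int p_ap_b/s\,d\nu$ is positive semidefinite and doubly stochastic, with trace $t$. Expanding the square gives

$$\mathbb EL=\int L^2\,d\bar p^{\otimes M}=\frac{M^M}{M!}\operatorname{per}A.$$

Let $\zeta$ be a circular complex Gaussian vector with covariance $A$. Wick's formula, the AM–GM inequality, and Wick's formula again give

$$M^M\operatorname{per}A=M^M\,\mathbb E\prod_a|\zeta_a|^2\le\mathbb E\|\zeta\|^{2M}=\sum_\pi\prod_o\operatorname{tr}A^{|o|}.$$

Thus $\mathbb EL\le(eM)^t$ by (6).

Next put $b=\int q\,d\nu$. By independence and AM–GM,

$$\mathbb EW\le\Big(\int\frac{\bar p^2}{\bar q}\,d\nu\Big)^M=\Big(\frac{b(\Delta+2M-b)}{M^2}\Big)^M\le\Big(1+\frac{\Delta}{2M}\Big)^{2M}\le e^\Delta.$$

Cauchy–Schwarz finishes the proof. ∎

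### B. Meta-learning PAC-Bayes $\chi^2$ bound

Let $\mu=\mathbb E_{D\sim\tau}D$ be the mean task. Write $f_D=dD/d\mu$ when this density exists, and put $\chi=\mathbb E\,\chi^2(D\|\mu)$. The number $\chi$ measures the information that one example carries about its task.

**Theorem 1** (Meta-learning PAC-Bayes $\chi^2$ bound). *Let $\chi<\infty$ and let $\mathcal P_\Pi$ be any pooled hyper-prior. For $\delta\in(0,1]$, with probability at least $1-\delta$, all $\mathcal Q$ satisfy*

$$er(\mathcal Q,\tau)\le\mathrm{kl}^{-1}\Big(U(\mathcal Q),\frac{\mathrm{KL}(\mathcal Q\|\mathcal P_\Pi)+r\big(\chi\log(en)+\log\frac4\delta\big)+\log\frac{8\sqrt n}\delta}{n}\Big).\tag{7}$$

*Moreover,*

$$\Gamma_n\le\sqrt{r\chi\log(en)/(2n)}.\tag{8}$$

*Proof.* **Step 1:** Let round $j$ consist of the $j$-th point of each $R_i$, in random order. The rounds determine $\Pi$. Given the tasks, they are independent, each with density $L(z)=\frac1{n!}\sum_\pi\prod_if_{D_{\pi(i)}}(z_i)$ with respect to $\mu^n$. Let $L_j$ be its value on round $j$.

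The operator $A=\mathbb E[f_D\otimes f_D]$ on $L^2(\mu)$ has trace $1+\chi$. Its norm is at most one, since $\mathbb E(D\psi)^2\le\mu(\psi^2)$. As in [18],

$$\mathbb EL_j=\frac1{n!}\sum_\pi\mathbb E\prod_i\langle f_{D_i},f_{D_{\pi(i)}}\rangle=\frac1{n!}\sum_\pi\prod_o\operatorname{tr}A^{|o|}\le(en)^\chi.$$

The likelihood ratio of all rounds is $\rho=\prod_jL_j\le(\frac1r\sum_jL_j)^r$. By Markov's inequality, $\log\rho\le J:=r(\chi\log(en)+\log(4/\delta))$ with probability at least $1-\delta/4$.

**Step 2:** Suppose the rounds are instead drawn from $\mu^n$, independently of everything else. Then Lemma 1 applies to the pairs $(D_i,S_i)$ with prior $\mathcal P_\Pi$. Use it at level $e^{-J}\delta/4$ and change measure. Together with Lemma 2, this proves (7).

Finally, independence of the tasks and Jensen's inequality give

$$nI(\Pi;D_1)\le I(\Pi;D_1,\dots,D_n)\le\mathbb E\log\rho\le r\chi\log(en).$$

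Pinsker's inequality yields (8). ∎

### C. Meta-learning PAC-Bayes dimension bound

Theorem 1 charges for every additional example, even when further examples reveal almost nothing new. It also fails if a rare example can identify its task, because $\chi$ may then be infinite. We now remove both limitations.

A *trimming* of $\tau$ consists of a finite measure $\nu$, a number $\kappa\ge1$, a finite-dimensional subspace $V\subset L^2(\nu)$, and functions $g_D$ such that

$$0\le g_D\le\kappa,\qquad g_D\,\nu\le D,\qquad \mathbb E_{D\sim\tau}\,g_D=1\quad\nu\text{-a.e.}\tag{9}$$

Thus $g_D\nu$ is a part of $D$ that overlaps with other tasks. The remaining *private* part has mass $\beta_D=1-\int g_D\,d\nu$. Define

$$\begin{aligned}\epsilon&=\mathbb E\min\{1,r\beta_D\},\\ d&=1+\dim V+\mathbb E\min\{n,\ r\operatorname{dist}^2(g_D,V)\}+n\,\tau(\beta_D>\tfrac12),\end{aligned}\tag{10}$$

and

$$\Phi_n=\min\Big\{1,\ \inf_{\text{trimmings}}\Big(\epsilon+\sqrt{d/n}+\kappa/n\Big)\Big\}.\tag{11}$$

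To interpret $d$, suppose $\beta_D$ equals a constant $\beta\le1/2$. Let $\lambda_j$ be the positive eigenvalues of the covariance of $g_D$ in $L^2(\mu^\circ)$, where $\mu^\circ=\nu/(1-\beta)$. Let $V$ be spanned by the constant function and the eigenfunctions with $r\lambda_j>1$. Then

$$d\le2+d_r,\qquad d_r:=\sum_j\min\{1,r\lambda_j\}.\tag{12}$$

Roughly, $d_r$ counts the directions in which tasks differ by more than the sampling noise of $r$ examples. If $f_D\le\kappa$, we may use the *untrimmed* choice $\nu=\mu$, $g_D=f_D$. In that case $d_r\le r\chi$.

**Theorem 2** (Meta-learning PAC-Bayes dimension bound). *Fix any environment, any trimming of it, and any pooled hyper-prior. Let $\delta\in(0,1]$ and $\Lambda=\log(eN/\delta)$. With probability at least $1-\delta$, all $\mathcal Q$ satisfy*

$$er(\mathcal Q,\tau)\le\mathrm{kl}^{-1}\Big(U(\mathcal Q),\frac{\mathrm{KL}(\mathcal Q\|\mathcal P_\Pi)+C(d+\Lambda)\Lambda}{n}\Big)+3\epsilon+\frac{3d+97\kappa\Lambda}{n}.\tag{13}$$

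*Consequently,*

$$\Gamma_n\le C\,\Phi_n\log(eN).\tag{14}$$

The trimming appears only in the analysis. The pretraining algorithm sees the entire pool.

*Proof.* We may assume $n\ge96\kappa\Lambda$ and $\nu\neq0$, since otherwise (13) is trivial. Write $g_i,\beta_i$ for $g_{D_i},\beta_{D_i}$.

**Step 1: Separate the irregular tasks.** Independently mark each point $z$ of $R_i$ as *ordinary* with probability $\frac{d(g_i\nu)}{dD_i}(z)$, and as *private* otherwise. Let $r_i$ be the number of ordinary points, and put $M=\sum_ir_i$.

Let $\mathcal F$ consist of the tasks, the $S_i$, the $r_i$ and the private points. Given $\mathcal F$, the ordinary points are independent, and those of task $i$ have $\nu$-density $\tilde g_i=g_i/(1-\beta_i)$. Let $\Pi^\circ$ list them in random order. Omitting terms with $r_i=0$, put

$$u=\frac1N\sum_ir_i\tilde g_i.$$

Call task $i$ *regular* if $r_i=r$, $\beta_i\le1/2$ and $r\operatorname{dist}^2(g_i,V)\le n$. A task is irregular with probability $p\le\epsilon+d/n$. By (F1), the set $I$ of irregular indices satisfies $|I|\le2np+\Lambda$, except with probability $e^{-\Lambda}$.

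Let $Y$ consist of $I$ together with $D_i$, $r_i$ and the private points for $i\in I$. Then $Y$ determines $M$, and $(Y,\Pi^\circ)$ determines $\Pi$. Given $Y$, the pairs $(D_i,S_i)$ with $i\notin I$ are i.i.d., with the law of a pair conditioned on being regular.

**Step 2: Bound $u$ from below.** Call a task *faint* if $r(1-\beta_D)<1/2$. This forces $\beta_D>1/2$. Let $\mathcal Z_1=\{z:\mathbb E[g_D(z);\text{faint}]>1/2\}$. Markov's inequality gives

$$\nu(\mathcal Z_1)\le2\,\mathbb E[1-\beta_D;\text{faint}]\le\tau(\beta_D>1/2)/r.$$

For $\nu$-almost every $z\notin\mathcal Z_1$, the variables $X_i=(r_i/r)\tilde g_i(z)\mathbf 1\{i\text{ not faint}\}$ have mean at least $1/2$. Since $r_i$ is binomial given $D_i$,

$$\mathbb EX_i^2\le\mathbb E\Big[g_D(z)^2\Big(1+\frac1{r(1-\beta_D)}\Big);\text{not faint}\Big]\le3\kappa.$$

By (F2), $\Pr(u(z)<1/4)\le e^{-n/(96\kappa)}\le e^{-\Lambda}$. Put $\mathcal Z^-=\{u<1/4\}$. Integrating over $z$ and applying Markov's inequality shows that, except with probability $Ne^{-\Lambda}$,

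$$N\nu(\mathcal Z^-)\le1+n\,\tau(\beta_D>1/2)\le d.\tag{15}$$

**Step 3: Bound the trace.** For the ordinary points, the quantity $t$ of Lemma 4 is

$$t=\sum_i\int\frac{r_i\tilde g_i^2}{Nu}\,d\nu.$$

Each summand is at most one, because $r_i\tilde g_i\le Nu$. When $\beta_i\le1/2$, we also have $\tilde g_i\le2g_i\le2\kappa$. Splitting those integrals at $\mathcal Z^-$ gives

$$t\le\#\{i:\beta_i>1/2\}+2\kappa\nu(\mathcal Z^-)+\frac{16}n\sum_i\|g_i\|^2.$$

For a unit vector $\psi\in L^2(\nu)$, Cauchy–Schwarz gives $\mathbb E\langle g_D,\psi\rangle^2\le\mathbb E\int g_D\psi^2d\nu=1$. Also $\operatorname{dist}^2(g_D,V)\le\|g_D\|^2\le\kappa\le n$. Summing over an orthonormal basis of $V$ therefore yields $\mathbb E\|g_D\|^2\le d$. By (15) and two applications of (F1), except with additional probability $2e^{-\Lambda}$,

$$t\le C(d+\Lambda).\tag{16}$$

**Step 4: Approximate $u$ using only $Y$ and a short list.** Let $v_i$ be the component of $\tilde g_i$ orthogonal to $V$. Put $\xi_i=v_i$ for regular tasks and $\xi_i=0$ otherwise. The function

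$$a_Y=\frac1N\sum_{i\in I}r_iv_i+\mathbb E\xi_1$$

is determined by $Y$. If $P_V$ denotes projection onto $V$, then

$$u-P_Vu-a_Y=\frac1n\sum_i(\xi_i-\mathbb E\xi_i).$$

The i.i.d. vectors $\sqrt{r/n}\,\xi_i$ have norm at most $2$, and their second moments sum to at most $4d$. By (F3), except with probability $2e^{-\Lambda}$,

$$N\|u-P_Vu-a_Y\|^2\le C(d+\Lambda)\Lambda.\tag{17}$$

Since $\mathbb E\|u\|\le\mathbb E\|g_D\|\le\sqrt\kappa$, we have $\|u\|\le\sqrt\kappa e^\Lambda$ except with probability $e^{-\Lambda}$. Fix an $N^{-1/2}$-net $\mathcal N$ of the ball of this radius in $V$, with

$$|\mathcal N|\le(3\sqrt{\kappa N}e^\Lambda)^{\dim V}\le e^{2d\Lambda}.$$

For $\theta\in\mathcal N$, set $q_\theta=\max\{\theta+a_Y,1/4\}$. Pointwise, $|u-q_\theta|\le|u-\theta-a_Y|+\frac14\mathbf 1_{\mathcal Z^-}$. For the $\theta$ nearest to $P_Vu$, (15) and (17) now give

$$N\int\frac{(u-q_\theta)^2}{q_\theta}\,d\nu\le C(d+\Lambda)\Lambda.\tag{18}$$

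**Step 5: Change measure.** Let $\mathbb P$ be the true law of $(\mathcal F,\Pi^\circ)$. Define $\mathbb P'$ by keeping the law of $\mathcal F$, choosing $\theta\in\mathcal N$ uniformly, and drawing the $M$ points of $\Pi^\circ$ independently with density proportional to $q_\theta$.

Condition on $\mathcal F$ and apply Lemma 4 with $s=Nu$ and $q=Nq_\theta$, for the $\theta$ in (18). If $M=0$ the likelihood ratio is one and the lemma is not needed. Markov's inequality for $\sqrt\rho$ shows that, except with additional probability $e^{-\Lambda}$,

$$\log\frac{d\mathbb P}{d\mathbb P'}\le\log|\mathcal N|+t\log(eN)+C(d+\Lambda)\Lambda+2\Lambda\le J,$$

where $J$ is a universal constant times $(d+\Lambda)\Lambda$.

Under $\mathbb P'$, the regular pairs remain i.i.d., with the same law, given $(Y,\Pi^\circ)$. This conditioning fixes $\mathcal P_\Pi$. Apply Lemma 1 to these $n'=n-|I|$ pairs at level $e^{-J-\Lambda}$ and change measure. Except with additional $\mathbb P$-probability $e^{-\Lambda}$, all $\mathcal Q$ satisfy

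$$L'\le\mathrm{kl}^{-1}(\hat L',B/n'),\qquad B=\mathrm{KL}(\mathcal Q\|\mathcal P_\Pi)+J+\Lambda+\log(2\sqrt n).$$

Here $L'$ and $\hat L'$ are the versions of $er$ and $\widetilde{er}$ for regular tasks.

Put $\alpha=n'/n$. We have $\alpha\hat L'\le\widetilde{er}(\mathcal Q)$ and $er(\mathcal Q,\tau)\le L'+p\le\alpha L'+|I|/n+p$. By (1),

$$er(\mathcal Q,\tau)\le\mathrm{kl}^{-1}(\widetilde{er}(\mathcal Q),B/n)+3p+\Lambda/n.$$

This also holds when $n'=0$, since the added terms then sum to at least one. The failure probabilities total at most $(N+8)e^{-\Lambda}\le\delta/2$, because $N\ge96$. Lemma 2 gives (13).

To obtain (14), apply (13) with $\delta=1/n$ to the problems of Lemma 3. Use (1), let $m\to\infty$, and optimize over trimmings. ∎

## IV. Lower bounds on the correction

### A. A linear test for observed tasks

The following test is a whitened correlation, in the spirit of [22], [23]. Its analysis needs no normal approximation.

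**Lemma 5** (Linear test). *Let $\tau$ have finite support. Suppose (9) holds with $\beta_D=\beta$ constant and $\eta:=r\beta\le1/2$. Suppose also that $\mu\le2\nu$ on a set $\mathcal Z_0$ carrying $\nu$. Let $e_j$ be orthonormal eigenfunctions for the $\lambda_j$ in (12), and put*

$$\omega_D=\sum_j\frac{r\langle g_D,e_j\rangle^2}{\max\{1,r\lambda_j\}},$$

*with inner products in $L^2(\mu^\circ)$. Then $\mathbb E\omega_D=d_r$, and*

$$\Gamma_n\ge\frac18\,\mathbb E\min\Big\{1,\frac{\omega_D}{12\kappa},\sqrt{\frac{\omega_D}{6n}}\Big\}-\eta.\tag{19}$$

*Proof.* Each $g_D-1$ is orthogonal to the constants, and so is each $e_j$. Thus $\mathbb E\langle g_D,e_j\rangle^2=\lambda_j$, which gives the first claim.

We have $\Gamma_n=\mathbb E\Gamma(D)$, where $\Gamma(D)$ is the total variation distance between the law of $\Pi$ given $D_1=D$ and its unconditional law. Fix $D$ and write $\omega=\omega_D$. Let

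$$\psi=\sum_j\frac{\langle g_D,e_j\rangle}{\max\{1,r\lambda_j\}}\,e_j$$

on $\mathcal Z_0$, and $\psi=0$ elsewhere. Then

$$\nu\psi=0,\qquad r\langle g_D,\psi\rangle=\omega,\qquad r\|\psi\|^2\le\omega,\qquad r^2\,\mathbb E_{D'}\langle g_{D'},\psi\rangle^2\le\omega.$$

Let $X_1$ be the sum of $\psi$ over $r$ points from $D$. It can be coupled, with failure probability at most $\eta$, to the same sum under $g_D\mu^\circ$. That sum has mean $\omega$ and variance at most $\kappa\omega$.

Let $X_0$ be the sum over $r$ points from a random task $D'$, and write $\pi'=D'-g_{D'}\nu$. Since $r\mu(\psi^2)\le2\omega$, Cauchy–Schwarz gives $\mathbb E(r\pi'\psi)^2\le2\eta\omega$. Hence

$$|\mathbb EX_0|\le\sqrt{2\eta\omega}\le\omega/8+4\eta,\qquad\mathbb EX_0^2\le r\mu(\psi^2)+\mathbb E(rD'\psi)^2\le6\omega.$$

Put $t=1/\max\{\omega,12\kappa,\sqrt{6n\omega}\}$, $y=t\omega\le1$, and $\phi_k=\mathbb Ee^{\mathrm itX_k}$. Taylor's formula gives

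$$|\phi_1-e^{\mathrm iy}|\le2\eta+\frac y{24},\qquad|\phi_0-1|\le\frac\eta3+\frac{3y}8,\qquad|\phi_0|\ge1-\frac1{2n}.$$

Since $|e^{\mathrm iy}-1|\ge0.95y$, we obtain $|\phi_1-\phi_0|\ge y/2-3\eta$. Under the two laws of $\Pi$, the statistic $\sum_{z\in\Pi}\psi(z)$ has characteristic functions $\phi_0^{n-1}\phi_1$ and $\phi_0^n$ at $t$. Therefore $2\Gamma(D)\ge\frac12(y/2-3\eta)$. Averaging proves (19). ∎

### B. Environments generated by transformations

Call $\tau$ *group-generated* if a task is the image of a fixed distribution under a uniformly random element of a finite group acting on $\mathcal Z$. The permuted-label and permuted-pixel environments of [3], [12] have this form.

**Theorem 3** (Optimality for group-generated environments). *For every group-generated environment and all $n,r\ge1$,*

$$c\,\Phi_n\le\Gamma_n+n^{-1/2}\le C\,\Phi_n\log(eN).\tag{20}$$

The constants depend on neither the group nor the base distribution. The term $n^{-1/2}$ is the ordinary sampling error of $n$ tasks.

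*Proof.* The upper bound follows from (14) and $\Phi_n\ge n^{-1/2}$. For the lower bound, put $\gamma=22(\Gamma_n+n^{-1/2})$ and $b=n\gamma$. We may assume $\gamma<1/17$. By symmetry, $\Gamma(D)=\Gamma_n$ for every task, and $\beta_0=D(f_D>b)$ does not depend on $D$.

**Step 1:** We show that $r\beta_0\le\gamma$. Suppose not, and put $t=\gamma/(r\beta_0)<1$. Fix $D$. Let $X_1$ and $X_0$ count the points in $\{f_D>b\}$ among $r$ draws from $D$ and from a random task, respectively.

Since $\mathbb EX_0\le r\beta_0/b$, Jensen's inequality gives $\mathbb Ee^{-tX_0}\ge e^{-1/n}$. Since $X_1$ is binomial, $\mathbb Ee^{-tX_1}\le e^{-\gamma/2}\le1-\gamma/4$. Use the test $e^{-tX}$, where $X$ is the count over the whole pool. It gives

$$\Gamma_n\ge e^{-1}(\gamma/4-1/n)\ge\gamma/(8e)>\Gamma_n,$$

a contradiction.

**Step 2:** Put $w=\mathbb E[f_D\mathbf 1\{f_D\le b\}]$ and $\mathcal Z_0=\{w\ge1/2\}$. On $\mathcal Z_0$, define

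$$\nu=w\mu,\qquad g_D=f_D\mathbf 1\{f_D\le b\}/w,$$

and let both vanish elsewhere. Then (9) holds with $\kappa=2b$, and $\mu\le2\nu$ on $\mathcal Z_0$. By symmetry, $\beta_D$ is a constant $\beta$. Since $\int(1-w)\,d\mu=\beta_0$ and $w\le1-w$ outside $\mathcal Z_0$, we have $\beta\le2\beta_0$. Thus $\epsilon=r\beta\le2\gamma$.

The group acts unitarily on $L^2(\mu^\circ)$ and commutes with the covariance operator. Hence $\omega_D=d_r$ for every $D$, and Lemma 5 gives

$$\min\Big\{1,\frac{d_r}{24n\gamma},\sqrt{\frac{d_r}{6n}}\Big\}\le8(\Gamma_n+2\gamma)\le17\gamma<1.$$

It follows that $d_r\le Cn\gamma^2$. Now (11) and (12) give $\Phi_n\le C\gamma$. ∎

Some factor growing with $r$ is unavoidable in (20). For an odd prime $p$, take the densities $1+\cos(2\pi(z-a)/p)$ on $\mathbb Z_p$, with $a$ uniform. They span three dimensions, so $\Phi_n\le C/\sqrt n$ for every $r$. As $r\to\infty$, the pool determines $\sum_ie^{2\pi\mathrm ia_i/p}$. By irreducibility of the cyclotomic polynomial, this determines the multiset of tasks. Hence $\liminf_r\Gamma_n\ge1-n/p$.

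### C. General environments

Without symmetry, a converse still holds with polynomial losses. Call $\tau$ *dominated* if its tasks have densities $p_D$ with respect to one $\sigma$-finite measure.

**Theorem 4** (General converse). *Let $\gamma\in(0,1]$, $j\ge1$ and $n\ge j/\gamma^2$.*

*(a) If $\tau$ is supported on $T$ tasks and $\Gamma_j\le\gamma$, then $\Phi_n\le C\sqrt\gamma\log(eTN)$.*

*(b) Let $G(D_1,\dots,D_j)\in[0,1]$ satisfy $\Gamma_j(\tau')\le\mathbb E_{\tau'}G$ for every finite environment $\tau'$. If $\tau$ is dominated and $\mathbb E_\tau G\le\gamma$, then $\Phi_n\le C\sqrt\gamma\log(eN)$.*

Part (a) says that whenever reuse is safe in a finite environment, the dimension bound proves it, up to these losses. Part (b) compares the bound with corrections that have complete knowledge of the observed tasks. Corrections computed from samples are covered by taking conditional expectations.

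*Proof.* Assume $\gamma\le1/16$, since otherwise the claims are trivial. Put $k=\lceil j/\gamma\rceil$ and $\kappa=8k$. Then $\kappa\le16\gamma n\le n$.

**Step 1: Bound the total information.** Consider (a), and let $\Pi_i$ be the pool of the first $i$ tasks. Use the chain rule from the last task to the first, revealing the samples of all tasks that are conditioned on. This gives

$$I(\Pi_k;D_1,\dots,D_k)\le\sum_{i\le k}I(\Pi_i;D_1)\le j\log T+kI(\Pi_j;D_1),$$

where the second inequality uses data processing for $i\ge j$.

Two distributions on $T$ points at total variation distance $u$ have entropies differing by at most $u\log(eT/u)$ [29]. This function is increasing and concave on $[0,1]$. Applying it to the prior and posterior of $D_1$ gives $I(\Pi_j;D_1)\le\Gamma_j\log(eT/\Gamma_j)$.

Following the supersample construction of [30], draw $k$ pairs of tasks $D_i^\pm$. Independent fair signs $\sigma_i$ select the tasks that form $\Pi_k$. Define

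$$h=\mathbb E\big[\,\mathbb E[\sigma_1\mid\Pi_k,\text{pairs}]^2\ \big|\ \text{pairs}\big]\in[0,1].$$

This is a function of the $2k$ tasks alone. Pinsker's inequality, independence of the signs, and data processing give

$$\mathbb Eh\le\frac2kI(\sigma;\Pi_k\mid\text{pairs})\le2\gamma\log T+2\Gamma_j\log(eT/\Gamma_j).\tag{21}$$

Therefore

$$\mathbb Eh\le C\gamma\log(eTn).\tag{22}$$

For (b), let $\tau'$ be the empirical distribution of $T=n^3$ independent tasks from $\tau$. Up to $n$ draws from $\tau'$ can be coupled to independent draws from $\tau$, with failure probability at most $1/n\le\gamma$. Thus $\mathbb E\Gamma_j(\tau')\le2\gamma$. Apply (21) to $\tau'$, use concavity, and couple the $2k\le n$ tasks. This proves (22) for $\tau$, with $T=n^3$. The remaining steps use only (22) and domination.

**Step 2: Bound every linear test.** Condition on the pairs. Put $D=D_1^+$, and let $B$ be the list of the other $2k-1$ tasks. Suppose a function $\psi$ satisfies

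$$D\psi=a>0,\qquad\sum_{D'\in B}|D'\psi|\le a/2,\qquad D(\psi^2)+\sum_{D'\in B}D'(\psi^2)\le2v.$$

For $X=\sum_{z\in\Pi_k}\psi(z)$, conditioning on the signs gives $\operatorname{Cov}(X,\sigma_1)\ge ra/4$ and $\operatorname{Var}X\le r^2a^2+rv$. Cauchy–Schwarz gives $\operatorname{Cov}(X,\sigma_1)^2\le h\operatorname{Var}X$. Hence

$$\min\{1,ra^2/v\}\le32h.\tag{23}$$

**Step 3: Construct the trimming and bound $\epsilon$.** Let $w(z)$ be the largest $w\ge0$ with $\mathbb E\min\{p_D(z),\kappa w\}\ge w$. It is finite almost everywhere, and equality holds at $w(z)$. Let $\nu$ have density $w$, and put $g_D=\min\{p_D/w,\kappa\}$ where $w>0$. Then (9) holds. Define

$$A=\{p_D>\kappa w\},\qquad b=D(A),\qquad\mathcal Z_B=\Big\{\sum_{D'\in B}p_{D'}\le\kappa w/2\Big\}.$$

Note that $\beta_D\le b$ and $\nu(A)\le b/\kappa$.

Almost every $z$ lies in $\mathcal Z_B$ with probability at least $1/2$. If $w(z)>0$, this is Markov's inequality for $\sum_{D'\in B}\min\{p_{D'},\kappa w\}$, whose mean is at most $2kw$. If $w(z)=0$, maximality forces $\tau(p_D(z)>0)\le1/\kappa$, and a union bound applies.

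Use (23) with $\psi=\mathbf 1_{A\cap\mathcal Z_B}$ and $a=v=D(A\cap\mathcal Z_B)$. It gives $\min\{1,ra\}\le32h$. Since $\mathbb E[a\mid D]\ge b/2$ and $\min\{1,ra\}\ge(a/b)\min\{1,rb\}$ for $b>0$,

$$\epsilon\le\mathbb E\min\{1,rb\}\le64\,\mathbb Eh.\tag{24}$$

**Step 4: Bound $d$.** Let $\varphi$ be the component of $g_D\mathbf 1_{\mathcal Z_B}$ orthogonal in $L^2(\nu)$ to the span of $\{g_{D'}\mathbf 1_{\mathcal Z_B}:D'\in B\}$. Take $\varphi=0$ where $w=0$ and outside $\mathcal Z_B$. Put $\Delta=\|\varphi\|$. On $\mathcal Z_B$ we have $p_{D'}=g_{D'}w$, so $D'\varphi=0$ for every $D'\in B$.

Suppose $\Delta^2>9\kappa b$. Then $\kappa\int_A|\varphi|\,d\nu\le\sqrt{\kappa b}\,\Delta\le\Delta^2/3$. The function $\psi=\varphi\mathbf 1_{A^c}$ therefore satisfies

$$D\psi\ge\tfrac23\Delta^2,\qquad\sum_{D'\in B}|D'\psi|\le\tfrac16\Delta^2,\qquad D(\psi^2)+\sum_{D'\in B}D'(\psi^2)\le2\kappa\Delta^2.$$

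Apply (23) with $v=\kappa\Delta^2$. Together with the case $\Delta^2\le9\kappa b$, this shows that always

$$\min\{1,r\Delta^2/\kappa\}\le72h+9\min\{1,rb\}.\tag{25}$$

It remains to cover the whole space. Take $L=\lceil\log_2(2r)\rceil$ independent copies $B_1,\dots,B_L$ of $B$. Put $\mathcal Z_l'=\mathcal Z_{B_l}\setminus\bigcup_{i<l}\mathcal Z_{B_i}$. Let $V$ be spanned by the functions $g_{D'}\mathbf 1_{\mathcal Z_l'}$ with $D'\in B_l$ and $l\le L$. Then $\dim V\le2kL$, and

$$\operatorname{dist}^2(g_D,V)\le\sum_l\Delta_l^2+\int_{\mathcal Z\setminus\bigcup_l\mathcal Z_l'}g_D^2\,d\nu.$$

The last integral has expectation at most $\kappa2^{-L}\le\kappa/r$. Also $\tau(\beta_D>1/2)\le2\epsilon$. By (22), (24), (25) and $\kappa\le n$, some realization of $V$ has

$$d\le1+2kL+\kappa+CLn\,\mathbb Eh\le Cn\gamma\log^2(eTN).$$

Substituting this, (24) and $\kappa/n\le16\gamma$ into (11) proves both claims. ∎

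## V. Practical PAC-Bayes methods with pooled pretraining

### A. A computable correction

Suppose all tasks have the same input distribution and there are $K$ labels. Since $D(y|x)^2\le D(y|x)$,

$$1+\chi=\mathbb E_x\sum_y\frac{\mathbb E_D\,D(y|x)^2}{\mu(y|x)}\le K.\tag{26}$$

So (7) can be evaluated with $\chi$ replaced by $K-1$, with no further knowledge of $\tau$. For example, take $K=2$, $n=10^6$ users, $r=50$ and $\delta=0.05$. A model of any size may be pretrained on all $5\times10^7$ pooled examples. With $\mathcal Q=\mathcal P_\Pi$, its error on new users is certified to be at most $U(\mathcal Q)+0.023$.

### B. Training objectives

Let $\theta_\Pi$ be the pretrained parameters. Take $\mathcal P_\Pi=\mathcal N(\theta_\Pi,\sigma^2I)$ and $\mathcal Q=\mathcal N(\theta,\sigma^2I)$. Their divergence is $\|\theta-\theta_\Pi\|^2/(2\sigma^2)$, so it charges only for movement after pretraining.

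Let $B$ be the second argument of $\mathrm{kl}^{-1}$ in (7). The relaxations of [31], [9] and [8], which were used in [12], give three upper bounds on $er(\mathcal Q,\tau)$:

$$\begin{aligned}
f_\lambda&=\frac{U}{1-\lambda/2}+\frac{B}{\lambda(1-\lambda/2)},\qquad\lambda\in(0,2),\\
f_{\rm quad}&=\big(\sqrt{U+B/2}+\sqrt{B/2}\big)^2,\\
f_{\rm varia}&=U+\min\big\{B+\sqrt{B(B+2U)},\ \sqrt{B/2}\big\}.
\end{aligned}$$

Each may be minimized over $\theta$ using the $S_i$ and their task identities.

## VI. Examples

For an untrimmed group-generated environment with $\kappa\le3d_r$, (14) and (19) give

$$c\min\{1,\sqrt{d_r/n}\}\le\Gamma_n\le C\log(eN)\sqrt{d_r/n}.\tag{27}$$

In such environments $d_r$ is, up to logarithms, the critical number of tasks.

### A. Pooled examples versus episodes

Suppose each $R_i$ is cut into $r/s$ episodes of $s$ examples, and the episodes are pooled. Our proofs apply with $D^s$ and $r/s$ in place of $D$ and $r$ in the pool. For prime $K$, the supremum over environments with shared inputs and $K$ labels satisfies

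$$c\min\Big\{1,\sqrt{\frac{rK^s}{sn}}\Big\}\le\sup_\tau\Gamma_n\le\sqrt{\frac{rK^s\log(en)}{2sn}}.\tag{28}$$

The upper bound follows from (8) and (26), and holds for every $K$.

For the lower bound, let $x$ be uniform on $\mathbb F_K^p$ and let $y=\langle a,x\rangle$, with the task $a$ uniform. This environment is group-generated. If the $s$ inputs of an episode have rank $k$, then $f_a$ equals $K^k$ on the labeling given by $a$ and vanishes on the others. Hence $\kappa=K^s$ is admissible, and $\chi\to K^s-1$ as $p\to\infty$.

The inner product $\langle f_a,f_{a'}\rangle$ depends only on whether $a=a'$. The covariance therefore has $K^p-1$ equal positive eigenvalues. For large $p$ this gives $d_{r/s}=(r/s)\chi\ge rK^s/(3s)$, and (27) applies.

Thus about $Kr$ tasks are needed when $s=1$. When $s=r$, each task's examples stay together, and about $K^r$ tasks are needed. This last endpoint is an instance of soft covering [32].

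A natural base learner realizes the gap here. Take an optimal indicator $F$ in (5), and let the prior be uniform on the linear forms $a$ with $F(\Pi,D_a)=0$. Run ERM over these forms, and guess at random if there are none. As $m\to\infty$, the error tends to $0$ on the included tasks and to $1-1/K$ on the others. The gap tends to $(1-1/K)\Gamma_n$.

### B. Inputs with a long tail

Let there be finitely many inputs, with probabilities $p_j$, and let each task label them by independent fair bits. Then $\kappa=2$ and $\lambda_j=p_j$, so (27) holds with $d_r=\sum_j\min\{1,rp_j\}$. Suppose $p_j\propto j^{-\alpha}$ for a fixed $\alpha>1$, with at least $r$ inputs. Then the critical number of tasks is of order $r^{1/\alpha}$, whereas (8) would require order $r$.

### C. Permuted labels and permuted pixels

Take $K\ge2$ equally likely classes, determined by the input, and permute their labels uniformly. For permutations $a,b$, the inner product $\langle f_a,f_b\rangle$ is the number of fixed points of $a^{-1}b$. This is one plus the character of the standard representation. The covariance thus has $(K-1)^2$ eigenvalues equal to $1/(K-1)$. Since $\kappa=K$, (27) holds with

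$$d_r=(K-1)\min\{r,K-1\}.$$

If examples stay grouped by task, any $R_i$ that contains all classes reveals its permutation. Testing for membership among the revealed permutations gives $\Gamma_n\ge1-Ke^{-r/K}-n/K!$. For large $r$, pooling therefore lowers the critical number of tasks from at least order $K!$ to $(K-1)^2$, up to logarithms in $N$.

Permuted pixels behave differently. Suppose the base distribution is supported on $M$ images of $784$ pixels, each with between $20$ and $764$ nonzero pixels. Under a uniform permutation, any given image has probability at most $\binom{784}{20}^{-1}<10^{-39}$. Testing whether the pool meets the support of the task gives $\Gamma_n\ge1-10^{-39}NM$. At realistic sample sizes, no nonvacuous correction can cover all pooled hyper-priors in this environment.

## VII. Conclusions and future work

We have given PAC-Bayes bounds for meta-learning in which the hyper-prior is trained, by any algorithm, on pooled data from all observed tasks. Reuse is safe when the tasks, apart from a small private part, lie close to a linear family whose dimension is well below their number. The resulting correction is optimal up to a logarithm for group-generated environments. It is necessary up to polynomial losses in the settings of Theorem 4.

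Three limitations remain. The dimension in Theorem 2 is a property of the environment, so evaluating it needs structural knowledge such as a shared input distribution. The general converse does not give the exact rate. Finally, the lower bounds concern worst-case learners with large within-task samples. Smaller corrections may be possible for a particular pretraining algorithm, even with permuted pixels.

## References

[1] D. McAllester, "Some PAC-Bayesian theorems," *Machine Learning*, 1999.

[2] A. Pentina and C. Lampert, "A PAC-Bayesian bound for lifelong learning," *ICML*, 2014.

[3] R. Amit and R. Meir, "Meta-learning by adjusting priors based on extended PAC-Bayes theory," *ICML*, 2018.

[4] J. Rothfuss, V. Fortuin, M. Josifoski and A. Krause, "PACOH: Bayes-optimal meta-learning with PAC-guarantees," *ICML*, 2021.

[5] J. Guan and Z. Lu, "Fast-rate PAC-Bayesian generalization bounds for meta-learning," *ICML*, 2022.

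[6] H. Zakerinia and C. Lampert, "Fast rate bounds for multi-task and meta-learning with different sample sizes," *NeurIPS*, 2025.

[7] E. Parrado-Hernández, A. Ambroladze, J. Shawe-Taylor and S. Sun, "PAC-Bayes bounds with data dependent priors," *JMLR*, 2012.

[8] G. K. Dziugaite et al., "On the role of data in PAC-Bayes bounds," *AISTATS*, 2021.

[9] M. Pérez-Ortiz, O. Rivasplata, J. Shawe-Taylor and C. Szepesvári, "Tighter risk certificates for neural networks," *JMLR*, 2021.

[10] G. K. Dziugaite and D. Roy, "Data-dependent PAC-Bayes priors via differential privacy," *NeurIPS*, 2018.

[11] C. Dwork et al., "Generalization in adaptive data analysis and holdout reuse," *NeurIPS*, 2015.

[12] T. Liu, J. Lu, Z. Yan and G. Zhang, "PAC-Bayes bounds for meta-learning with data-dependent prior," arXiv:2102.03748, 2021.

[13] H. Yuan, W. Morningstar, L. Ning and K. Singhal, "What do we mean by generalization in federated learning?" *ICLR*, 2022.

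[14] N. Kandpal et al., "User inference attacks on large language models," arXiv:2310.09266, 2023.

[15] "Quantifying identity leakage in repeated-measurement machine learning," arXiv:2612.19212, 2026.

[16] G. Blanc, "Subsampling suffices for adaptive data analysis," arXiv:2302.08661, 2023.

[17] V. Feldman, A. McMillan and K. Talwar, "Hiding among the clones," *FOCS*, 2021.

[18] Z. Bai and T. Hsing, "The broken sample problem," *Probab. Theory Related Fields*, 2005.

[19] S. Jiao, Y. Wu and J. Xu, "The broken sample problem revisited," arXiv:2503.14619, 2025.

[20] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[21] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

[22] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

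[23] A. Azize and D. Basu, "How much does each datapoint leak your privacy? Quantifying the per-datum membership leakage," arXiv preprint, 2024.

[24] A. Maurer, "A note on the PAC Bayesian theorem," arXiv:cs/0411099, 2004.

[25] P. Germain et al., "Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm," *JMLR*, 2015.

[26] W. Hoeffding, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, 1956.

[27] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, 2003.

[28] I. Pinelis and A. Sakhanenko, "Remarks on inequalities for large deviation probabilities," *Theory Probab. Appl.*, 1986.

[29] Z. Zhang, "Estimating mutual information via Kolmogorov distance," *IEEE Trans. Inf. Theory*, 2007.

[30] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," *COLT*, 2020.

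[31] N. Thiemann, C. Igel, O. Wintenberger and Y. Seldin, "A strongly quasiconvex PAC-Bayesian bound," *ALT*, 2017.

[32] A. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.
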